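# Exact consensus rates and optimal performance tradeoffs in hierarchical organizations of arbitrary depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the diffusive coupling model of a hierarchical organization due to Zino, Ye and Anderson, who determined its consensus rate for two layers. We determine the spectrum and the rate for every depth, every breadth and all positive inter-layer weights. An explicit threshold decides which of two modes is the slowest, and the dependence on depth has three regimes. For a constant input of any intensity at a member of the lowest layer, we give an exact equation for the convergence rate and a closed form accurate within a factor of two. Finally, we allow arbitrary reversible stochastic weights on the same network. For each required coordination rate in $(0,1/2]$, we determine, up to absolute constants, the best bottom-up rate that can be guaranteed for all members of the lowest layer.

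## 1. Introduction

A layered organization must align its members and must also react to what its lowest ranks observe. The effect of hierarchy on collective performance has been examined with models of distributed search (Mihm et al., 2010) and of synchronization in command and control (Kalloniatis et al., 2020). Zino, Ye and Anderson (2026) proposed a linear model in which cliques, each with one leader and $M$ members, form $L$ layers. Information from above has weight $\alpha$ and information from below has weight $\beta$. Their main result (Theorem 5) states that, for $L=2$, the consensus rate is $1-\max\{\lambda_B,\lambda_G\}$ for two explicit eigenvalues. For $\alpha\neq\beta$ they compare these eigenvalues numerically. They also compute the bottom-up rate for $L=2$ to first order in the input intensity, and leave deeper networks open.

Related structures have been studied in spectral graph theory. Rojo et al. (2011) reduce rooted graphs with level symmetry to tridiagonal matrices. Nestoridi and Nguyen (2021) find the full spectrum and the asymptotic gap of simple random walk on complete $d$-ary trees. We use the same decomposition into symmetric and antisymmetric vectors. For that walk the gap of a deep tree comes from an antisymmetric vector, whereas here either kind can be slowest. Optimal weights for mixing with a prescribed stationary distribution are studied by Boyd et al. (2009) and Olesker-Taylor and Zanetti (2021). In our design problem the stationary distribution is free and two rates compete.

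This paper makes three contributions. First, we extend the theorem of Zino et al. to all $L\ge2$ and resolve its maximum by an exact threshold (Theorem 3). This yields sharp asymptotics in the depth and proves the monotonicity in $\beta$ that they observed numerically. It also corrects their statement that the rate increases with $\alpha$, which fails for $L=2$ and $\beta>1$ but holds for all $L\ge4$. Second, we determine the bottom-up rate for every depth and input intensity (Theorem 7). Third, we determine the optimal tradeoff between the two rates over all reversible weights, up to absolute constants, for required coordination rates of at most $1/2$ (Theorem 8). The two-parameter model does not attain this optimum in general.

Section 2 describes the network and Section 3 states the problems. Section 4 contains the results and Section 5 concludes. The longer computations are in the appendices.

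## 2. Hierarchical network model

*Notation.* We write $\mathbf 1$ for the all-ones vector and $e_i$ for a coordinate vector. The Chebyshev polynomials of the second kind are given by $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$, with $U_{-1}=0$. We write $a\sim b$ if $a/b\to1$.

### 2.1 Hierarchical network structure

Fix integers $L,M\ge2$. Layer $\ell\in\{1,\dots,L\}$ contains $M^{\ell-1}$ *units*, each a clique formed by a *leader* and $M$ *members*. For $\ell<L$, every member in layer $\ell$ is joined to the leader of its own subordinate unit in layer $\ell+1$. We call the $M^L$ members in layer $L$ *frontline nodes*.

The *level* of a node is its distance from the top leader. Leaders in layer $\ell$ have level $2\ell-2$, members have level $2\ell-1$, and level $j$ contains $M^{\lceil j/2\rceil}$ nodes.

### 2.2 Weighted adjacency matrix

Choose conductances $c_{ij}=c_{ji}\ge0$ that vanish for distinct non-adjacent nodes and whose support connects all nodes. Self-loops are allowed. Set
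$$\mu_i=\sum_jc_{ij},\qquad w_{ij}=\frac{c_{ij}}{\mu_i},\qquad Z=\sum_i\mu_i,\qquad \pi_i=\frac{\mu_i}{Z}.$$
We call $W=(w_{ij})$ *admissible*. The admissible matrices are exactly the irreducible reversible stochastic matrices supported on the network. The model of Zino et al. is the following special case.

**Assumption 1.** There are $\alpha,\beta>0$ such that:

- a leader gives weight $\frac1{M+\alpha}$ to each member of its unit and $\frac\alpha{M+\alpha}$ to its superior;
- a member gives weight $\frac1{M+\beta}$ to each other node of its unit and $\frac\beta{M+\beta}$ to its subordinate leader;
- the weight of a missing superior or subordinate is placed on a self-loop.

We use the abbreviations
$$q=\frac\beta\alpha,\quad \rho=Mq,\quad \sigma=\sqrt{M\alpha\beta},\quad \nu=M+\alpha+M(M+\beta),\quad S_k=\sum_{i=0}^{k-1}\rho^i.$$

**Remark 1.** Assumption 1 corresponds to conductance $q^{\ell-1}$ inside the units of layer $\ell$ and $\alpha q^{\ell-1}$ between layers $\ell-1$ and $\ell$. The self-loops have conductance $\alpha$ at the top and $\beta q^{L-1}$ at the frontline. Hence $Z=\nu S_L$ and, for a node $i$ in layer $\ell$,
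$$\pi_i=\frac{q^{\ell-1}}{\nu S_L}\times\begin{cases}M+\alpha&\text{if $i$ is a leader},\\ M+\beta&\text{if $i$ is a member}.\end{cases}\tag{1}$$

## 3. Dynamics and problem formulation

### 3.1 Dynamics

With a constant input $u$ of intensity $\gamma\ge0$ at a frontline node $v$, the state evolves as
$$\dot x=-(I-W)x+\gamma(u-x_v)e_v.\tag{2}$$
For admissible $W$, the matrix $I-W$ is self-adjoint for $\langle x,y\rangle_\pi=\sum_i\pi_ix_iy_i$. Its quadratic form is $\mathcal E(x)/Z$, where $\mathcal E(x)=\sum_{i<j}c_{ij}(x_i-x_j)^2$. Let $0=s_1<s_2\le\cdots$ be its eigenvalues and $\varphi_1=\mathbf 1,\varphi_2,\dots$ orthonormal eigenvectors. The spectral theorem gives the following.

**Proposition 1.** *Let $W$ be admissible. If $\gamma=0$, then*
$$\|x(t)-\bar x\mathbf 1\|_\pi\le e^{-rt}\|x(0)-\bar x\mathbf 1\|_\pi,\qquad \bar x=\sum_i\pi_ix_i(0),\quad r=s_2.\tag{3}$$
*If $\gamma>0$, the same inequality holds with $\bar x$ replaced by $u$ and $r$ replaced by the smallest eigenvalue of $I-W+\gamma e_ve_v^\top$, which is*
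$$r_\gamma(v)=\min_{x\ne0}\frac{\mathcal E(x)+\gamma\mu_vx_v^2}{\sum_i\mu_ix_i^2}>0.\tag{4}$$
*Neither exponent can be improved.*

We call $r$ the *coordination rate*. The *bottom-up rate* $r_\gamma$ is the minimum of $r_\gamma(v)$ over frontline nodes. Under Assumption 1 all frontline nodes give the same value.

### 3.2 Problem formulation

It matters which eigenvalue determines $r$, even with two layers.

**Example 1 (Motivating example).** Take $L=M=\beta=2$ in Theorem 5 of Zino et al. For $\alpha=18$, one finds $\lambda_B\approx0.814$ and $\lambda_G=(1+\sqrt{31.4})/8$, so $r\approx0.175$. For $\alpha=38$, one has $\lambda_G=(1+\sqrt{32.2})/8$, so $r<0.166$. Giving more weight to superiors has slowed coordination.

**Problem 1 (Autonomous consensus).** Under Assumption 1, find $r$ and the slowest mode for all $L,M,\alpha,\beta$.

**Problem 2 (Bottom-up consensus).** Under Assumption 1, find $r_\gamma$ for all $L,M,\alpha,\beta$ and $\gamma>0$.

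**Problem 3 (Optimal tradeoff).** Find how large $r_\gamma$ can be among admissible matrices with $r\ge r_0$.

## 4. Results

Assumption 1 is in force in Sections 4.1 and 4.2.

### 4.1 Problem I: Autonomous consensus

Consider a vector with value $y_\ell$ on the leaders and $m_\ell$ on the members of layer $\ell$. Then $W$ acts by
$$y_\ell\mapsto\frac{\alpha m_{\ell-1}+Mm_\ell}{M+\alpha},\qquad m_\ell\mapsto\frac{y_\ell+(M-1)m_\ell+\beta y_{\ell+1}}{M+\beta},\tag{5}$$
where $m_0=y_1$ and $y_{L+1}=m_L$. Let $V$ be the matrix of this map on $(y_1,m_1,\dots,y_L,m_L)$. For $1\le k\le L$ and $\ell=L-k+1$, let $T_k$ be the matrix of (5) on the $2k-1$ coordinates $(m_\ell,y_{\ell+1},\dots,m_L)$, with the convention $y_\ell=-Mm_\ell$. The matrix $V$ describes disagreement between levels, and $T_k$ describes disagreement between the branches of one unit.

These matrices are tridiagonal with positive off-diagonal entries. We use the following standard facts about such a matrix (Parlett, 1998). It is diagonally similar to a symmetric matrix, its eigenvalues are simple, and its eigenvectors have nonzero last entry. Deleting its first row and column gives strictly interlacing eigenvalues.

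Define the following polynomials in $\lambda$:
$$A=(M+\alpha)\lambda,\qquad B=(M+\beta)\lambda-M+1,\qquad P=AB-M-\alpha\beta,$$
$$g_\alpha=M+1-(M+\alpha)(1-\lambda),\qquad g_\beta=M+1-(M+\beta)(1-\lambda),$$
and $Q_k=\sigma^kU_k(P/(2\sigma))$. Note that $g_\alpha=A-\alpha+1$ and $g_\beta=B-\beta+M$.

**Proposition 2.** *The matrix $W$ is similar to the direct sum of $V$ and $(M-1)M^{L-k}$ copies of $T_k$ for each $k=1,\dots,L$. Up to positive constant factors, the characteristic polynomials of $V$ and $T_k$ are*
$$G_L=(M+\alpha)(M+\beta)(\lambda-1)(\lambda-\lambda_F)\,Q_{L-1},\tag{6}$$
$$F_k=g_\beta\,Q_{k-1}-M\beta\,g_\alpha\,Q_{k-2},\tag{7}$$
*respectively, where $\lambda_F=\frac{\alpha}{M+\alpha}-\frac1{M+\beta}$.*

**Proof.** See Appendix A. ∎

The larger solution of $P(\lambda)=2\sigma\cos\theta$ is
$$\Lambda(\theta)=\frac{M-1+\sqrt{(M-1)^2+\dfrac{4(M+\beta)(M+\alpha\beta+2\sigma\cos\theta)}{M+\alpha}}}{2(M+\beta)}.\tag{8}$$
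On $[0,\pi)$ it is positive and strictly decreasing, and the other solution is negative. Since $P(1)=\alpha+M\beta\ge2\sigma$, we have $\Lambda(0)\le1$, with equality exactly when $\alpha=M\beta$. We can now solve Problem 1.

**Theorem 3.** *Let Assumption 1 hold, with any $L,M\ge2$, and let $\gamma=0$. Let $\lambda_G=\Lambda(\pi/L)$, let $\lambda_B$ be the largest root of $F_L$, and put $\kappa=\cos(\pi/L)$. The equation*
$$\alpha=M^2+M+1+\beta\Big(M+2-\frac1\alpha\Big)+2\kappa(M+\alpha)\sqrt{\frac{M\beta}{\alpha}}\tag{9}$$
*has a unique solution $\alpha_c$ in $(1,\infty)$. The state satisfies (3), with $\pi_i$ from (1) and*
$$r=1-\max\{\lambda_B,\lambda_G\}=\begin{cases}1-\lambda_B&\text{if }\alpha\le\alpha_c,\\ 1-\lambda_G&\text{if }\alpha\ge\alpha_c.\end{cases}\tag{10}$$
*Moreover, $\lambda_B=\lambda_G$ only at $\alpha=\alpha_c$.*

**Proof.** We first show that $\lambda_G$ is the second largest eigenvalue of $V$. The roots of $Q_{L-1}$ solve $P=2\sigma\cos(j\pi/L)$ with $1\le j\le L-1$, so the largest is $\lambda_G<1$. Observe that
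$$0<A<\alpha\ \text{ and }\ B<\beta\quad\Longrightarrow\quad P<0.\tag{11}$$
If $\lambda_F>0$, then (11) applies at $\lambda_F$, whereas $P\ge2\sigma\kappa\ge0$ on $[\lambda_G,\infty)$. Hence $\lambda_F<\lambda_G$, and this also holds if $\lambda_F\le0$.

Next, let $V'$ be $V$ without its first row and column. The matrix $T_L$ is obtained from $V'$ by decreasing the first diagonal entry. By the min–max principle and strict interlacing, $\lambda_B<1$ and
$$\text{all eigenvalues of $T_L$ other than $\lambda_B$ are smaller than }\lambda_G.\tag{12}$$
For $k<L$, the matrix $T_k$ is a trailing principal submatrix of $T_L$ with its first diagonal entry decreased. Its eigenvalues are therefore at most $\lambda_B$. Propositions 1 and 2 now give the first equality in (10).

It remains to compare the two eigenvalues. By (12), $F_L(\lambda_G)$ has the sign of $\lambda_G-\lambda_B$. At $\lambda_G$ we have $Q_{L-1}=0$ and $Q_{L-2}=\sigma^{L-2}$, so
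$$F_L(\lambda_G)=M\beta\sigma^{L-2}(M+\alpha)(\lambda_0-\lambda_G),\qquad \lambda_0=\frac{\alpha-1}{M+\alpha}.$$
Therefore
$$\operatorname{sign}(\lambda_G-\lambda_B)=\operatorname{sign}(\lambda_0-\lambda_G).\tag{13}$$
For $\alpha\le1$ this sign is negative. For $\alpha>1$ we have $\lambda_0>0$, so it is the sign of $\Delta=(M+\alpha)(P(\lambda_0)-2\sigma\kappa)$. Expanding gives
$$\frac{\Delta}{\alpha^2}=1-\frac{M^2+M+1}{\alpha}-\beta\Big(\frac{M+2}\alpha-\frac1{\alpha^2}\Big)-2\kappa\sqrt{M\beta}\,\frac{M+\alpha}{\alpha^{3/2}}.$$
The right-hand side is strictly increasing on $[1,\infty)$, is negative at $1$, and tends to $1$. Its unique zero is the solution of (9). ∎

The alternative in (10) is analogous to the two types of trees in Fiedler's theory of algebraic connectivity (Fiedler, 1975). For $L=2$, equation (9) is quadratic, and it gives the boundary computed numerically in Fig. 3 of Zino et al. For every $L$, it implies
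$$\alpha_c>M+M\beta+2\kappa\sqrt{M\alpha_c\beta}.\tag{14}$$

The next two proofs use an electrical description of $T_L$. Give $y_\ell$ the mass $(M+\alpha)\rho^{\ell-1}$ and $m_\ell$ the mass $M(M+\beta)\rho^{\ell-1}$. Multiplying each row of $I-T_L$ by its mass gives the Laplacian of a path grounded at one end. Starting from the ground, its conductances are
$$M(M+1),\ \alpha\rho,\ M\rho,\ \alpha\rho^2,\ M\rho^2,\ \dots,\ \alpha\rho^{L-1},\ M\rho^{L-1}.\tag{15}$$
Let $f$ be the Perron eigenvector of $T_L$, which is positive and belongs to $\lambda_B$. Summing the rows beyond position $j$ shows that $f_{j+1}-f_j$ is a positive multiple of $(1-\lambda_B)\sum_{i>j}\mathrm{mass}_i\,f_i$. Thus $f$ is strictly increasing.

**Corollary 4.** *The rate $r$ is strictly decreasing in $\beta$, and it is strictly increasing in $\alpha$ on $(0,\alpha_c]$. It is nondecreasing in $\alpha$ on all of $(0,\infty)$ if and only if*
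$$\kappa(\alpha_c-M)\sqrt{M\beta/\alpha_c}\ \ge\ M(\beta-1).\tag{16}$$
*For $L\ge4$ it is always strictly increasing in $\alpha$. For $L=2$ and $\beta>1$ it is strictly decreasing on $[\alpha_c,\infty)$, so $\alpha_c$ is the unique optimal weight.*

**Proof.** Differentiate the coefficients of (5) and apply the result to $f$. The $\alpha$-derivative vanishes in member rows. In leader rows it equals $M(m_{\ell-1}-m_\ell)/(M+\alpha)^2<0$. The $\beta$-derivative vanishes in leader rows. In member rows it equals
$$\frac{My_{\ell+1}-(M-1)m_\ell-y_\ell}{(M+\beta)^2}>0,$$
including the two boundary rows. The left Perron eigenvector is positive, so the formula for the derivative of a simple eigenvalue gives $\partial_\alpha\lambda_B<0<\partial_\beta\lambda_B$.

The eigenvalue $\lambda_G$ is the larger root of
$$(M+\beta)\lambda^2-(M-1)\lambda=h,\qquad h=\frac{M+\alpha\beta+2\kappa\sigma}{M+\alpha}.$$
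Hence $\partial_\beta\lambda_G$ has the sign of $\partial_\beta h-\lambda_G^2\ge\frac\alpha{M+\alpha}-\lambda_G^2$. By (13), this is positive whenever $\lambda_G\ge\lambda_B$. Each eigenvalue thus has positive $\beta$-derivative wherever it attains the maximum, so $r$ strictly decreases in $\beta$.

Similarly, $\partial_\alpha\lambda_G$ has the sign of
$$(M+\alpha)^2\partial_\alpha h=M(\beta-1)-\kappa(\alpha-M)\sqrt{M\beta/\alpha},$$
which is nonincreasing in $\alpha$. This gives (16), and also the claim for $L=2$, where $\kappa=0$. For $L\ge4$, (14) shows that the left-hand side of (16) exceeds $2\kappa^2M\beta\ge M\beta$. ∎

**Remark 2.** Corollary 6 of Zino et al. asserts monotonicity in $\alpha$ for $L=2$ and every $\beta$. Its proof uses that $(M+\alpha\beta)/(M+\alpha)$ does not increase with $\alpha$, which requires $\beta\le1$. The rate formula in their Theorem 5 is unaffected.

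The effect of depth changes at $\alpha=M\beta$. This is the counterpart of the recurrence threshold for biased random walks on trees (Lyons, 1990).

**Corollary 5.** *If $\alpha\ge M\beta$, then for every $L\ge2$*
$$1-\Lambda\Big(\frac\pi{2L-1}\Big)<r\le1-\Lambda\Big(\frac\pi L\Big).\tag{17}$$
*For fixed $M,\alpha,\beta$ and $L\to\infty$,*
$$r\sim\begin{cases}1-\Lambda(0)>0&\text{if }\alpha>M\beta,\\[1mm] \dfrac{\pi^2\beta}{4(1+\beta)(M+2\beta+1)}\,L^{-2}&\text{if }\alpha=M\beta,\\[3mm] \dfrac{(M+1)\alpha(\rho-1)^2}{\nu\,(M+1+\alpha+\beta)}\,\rho^{-L}&\text{if }\alpha<M\beta.\end{cases}$$

**Proof.** Let $\alpha\ge M\beta$ and $\Lambda(\pi/(2L-1))\le\lambda<1$. Then $P>0$ and $g_\alpha<g_\beta$. Also $g_\beta>0$, since otherwise (11) would apply. The identity
$$(U_{L-1}-U_{L-2})(\cos\theta)=\frac{\cos((L-\frac12)\theta)}{\cos(\theta/2)}$$
shows that the largest root of $U_{L-1}-U_{L-2}$ is $\cos(\pi/(2L-1))$. Hence $U_{L-1}\ge U_{L-2}>0$ at $P/(2\sigma)$. As $\rho\le1$,
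$$F_L=\sigma^{L-1}\big(g_\beta U_{L-1}-\sqrt\rho\,g_\alpha U_{L-2}\big)>0.$$
Thus $\lambda_B<\Lambda(\pi/(2L-1))$. This proves (17) and the first case.

If $\alpha=M\beta$, then $\alpha<\alpha_c$ by (14). So $1-r=\lambda_B=\Lambda(\theta)$ with $\pi/(2L-1)<\theta<\pi/L$. From $P(1)-P(\lambda_B)=2\sigma(1-\cos\theta)$ we obtain $r\sim\sigma\theta^2/P'(1)$, where $\sigma=M\beta$ and $P'(1)=M(1+\beta)(M+2\beta+1)$. The equation $F_L(\lambda_B)=0$ reads
$$\cos\theta+\sin\theta\cot((L-1)\theta)=g_\alpha/g_\beta=1+O(\theta^2).$$
Hence $\cot((L-1)\theta)\to0$ and $L\theta\to\pi/2$, which gives the second case.

If $\alpha<M\beta$, then again $r=1-\lambda_B$. By (12), the other eigenvalues of $T_L$ are below $\Lambda(0)<1$, so $\operatorname{tr}(I-T_L)^{-1}=1/r+O(L)$. This trace is the sum, over the path (15), of mass times resistance to ground. The resistances increase along the path to
$$\frac1{M(M+1)}+\Big(\frac1\alpha+\frac1M\Big)\frac1{\rho-1}=\frac{M+1+\alpha+\beta}{(M+1)\alpha(\rho-1)}.$$
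The total mass is asymptotic to $\nu\rho^L/(\rho-1)$. The trace is asymptotic to the product of these two quantities, which gives the third case. ∎

### 4.2 Problem II: Bottom-up consensus

The input is a rank-one perturbation, so it is governed by one entry of the resolvent of $W$.

**Proposition 6.** *For a frontline node $v$, the function $\Gamma(\lambda)=e_v^\top(\lambda I-W)^{-1}e_v$ is*
$$\Gamma=(M+\beta)\left[\frac{(A-\alpha)Q_{L-1}-M\alpha Q_{L-2}}{M^L\,G_L}+(M-1)\sum_{k=1}^L\frac{Q_{k-1}+M(A+1)Q_{k-2}}{M^k\,F_k}\right].$$

**Proof.** See Appendix A. ∎

To state a closed form, let
$$\psi_k(p)=1-2p+M^kp^2,\qquad a_\ell=\frac{q^{\ell-1}S_{L-\ell+1}}{S_L},\qquad b_\ell=a_\ell-\frac{(M+\alpha)q^{\ell-1}}{\nu S_L},$$
and define
$$\tau=\nu S_L\left[\frac{q^{1-L}}{\gamma(M+\beta)}+\sum_{\ell=1}^Lq^{1-\ell}\Big(\frac{\psi_{\ell-1}(a_\ell)}{\alpha}+\frac{\psi_{\ell-1}(b_\ell)+\psi_\ell(b_\ell/M)}{M+1}\Big)\right].\tag{18}$$

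**Theorem 7.** *Let Assumption 1 hold, with any $L,M\ge2$, and let $\gamma>0$. Then $r_\gamma$ is the unique solution $s\in(0,r)$ of $1+\gamma\Gamma(1-s)=0$, and*
$$\tau\le\frac1{r_\gamma}\le\tau+\frac1r\le2\tau.\tag{19}$$

The first two inequalities adapt a bound of Aldous and Brown (1992) for hitting times of reversible chains.

**Proof.** We have $\Gamma(1-s)=\pi_v\sum_j\varphi_j(v)^2/(s_j-s)$. Eigenvectors of $V$ and $T_L$ have nonzero last entry. By the construction in Appendix A, some eigenvector for $s_2=r$ is therefore nonzero at $v$. Hence $\Gamma(1-s)$ increases from $-\infty$ to $+\infty$ on $(0,r)$. The first claim now follows from the matrix determinant lemma.

At $s=r_\gamma$ the equation becomes
$$\frac1s=\frac1{\gamma\pi_v}+\sum_{j\ge2}\frac{\varphi_j(v)^2}{s_j-s}.$$
Put $H=\sum_{j\ge2}\varphi_j(v)^2/s_j$ and $\tau'=1/(\gamma\pi_v)+H$. Since $s_j(1-s/r)\le s_j-s\le s_j$, we get $\tau'\le1/s\le\tau'/(1-s/r)$. Equivalently, $\tau'\le1/s\le\tau'+1/r$.

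Next we show that $\tau'=\tau$. The vector $z=\sum_{j\ge2}\varphi_j(v)\varphi_j/s_j$ solves $(I-W)z=e_v/\pi_v-\mathbf 1$. So $H/Z=\mathcal E(z/Z)$ is the energy dissipated when a unit current enters at $v$ and a current $\pi_i$ leaves at each node $i$.

A clique of $M+1$ nodes with conductance $c$ is electrically equivalent to a star with a new center and conductance $(M+1)c$. This replacement turns the network into a tree, which we root at the top leader. An edge with $\pi$-mass $p$ below it carries current $1-p$ if $v$ is below it, and current $p$ otherwise. A symmetric family of $M^k$ such edges therefore has total squared current $\psi_k(p)$. Layer $\ell$ has three families:

| Edges | Number | Conductance | Mass below |
|---|---|---|---|
| superior to leader ($\ell\ge2$) | $M^{\ell-1}$ | $\alpha q^{\ell-1}$ | $a_\ell$ |
| leader to center | $M^{\ell-1}$ | $(M+1)q^{\ell-1}$ | $b_\ell$ |
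| center to member | $M^\ell$ | $(M+1)q^{\ell-1}$ | $b_\ell/M$ |

Summing the energies and using $\psi_0(a_1)=0$ gives $\tau'=\tau$. We also record that
$$1-M^{-k}\le\psi_k(p)\le1\qquad\text{for }0\le p\le M^{-k},\tag{20}$$
which applies to every term of (18).

Finally, we prove $1/r\le\tau$. If $\alpha\le\alpha_c$, take for $\varphi_2$ the increasing profile $f$ on the top branch containing $v$, the profile $-f$ on another top branch, and zero elsewhere, suitably normalized. Then $|\varphi_2|$ is largest at $v$, so $\varphi_2(v)^2\ge1$ and $H\ge1/r$. If $\alpha>\alpha_c$, then (13) gives $1/r<(M+\alpha)/(M+1)$ and (14) gives $q<1/2$. By (20), the term of (18) containing $\psi_L$ is then at least $\frac32(M+\alpha)/(M+1)$. ∎

Fix $M,\alpha,\beta,\gamma$ and let $L\to\infty$. By (20), $\tau=\Theta(S_L\sum_{\ell=1}^Lq^{1-\ell})$. Together with Corollary 5, this gives Table 1. For $\alpha\ge\beta$ the table shows that $1/r=o(\tau)$, so (19) yields $r_\gamma\sim1/\tau$.

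*Table 1. Orders of growth of the two convergence times with the depth.*

| | $\alpha<\beta$ | $\alpha=\beta$ | $\beta<\alpha<M\beta$ | $\alpha=M\beta$ | $\alpha>M\beta$ |
|---|---|---|---|---|---|
| $1/r$ | $\rho^L$ | $M^L$ | $\rho^L$ | $L^2$ | $1$ |
| $1/r_\gamma$ | $\rho^L$ | $LM^L$ | $M^L$ | $LM^L$ | $(\alpha/\beta)^L$ |

### 4.3 Problem III: Optimal tradeoff

No column of Table 1 is best in both rows. We now determine how much of this conflict remains when every conductance can be chosen separately.

**Theorem 8.** *There are absolute constants $C_1,C_2>0$ with the following property. Let $L,M\ge2$, $\gamma>0$ and $0<r_0\le1/2$, and define $\eta>0$ by $\cosh\eta=1/(1-r_0)$. Then*
$$C_1\min\{\gamma,1\}\frac{e^{-4\eta L}}{M^L}\ \le\ \sup_{\substack{W\text{ admissible}\\ r\ge r_0}}r_\gamma\ \le\ C_2\min\{\gamma,1\}\frac{e^{-4\eta L}}{M^L}.$$

The upper bound follows the principle that a spectral gap forces distant sets to have small mass (Alon and Milman, 1985). The test vector below gives the exact exponent.

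**Proof.** Let $W$ be admissible with $r\ge r_0$, and put $\lambda=1-r_0$. Deleting the top unit splits the network into $M$ components. By Cauchy interlacing, at most one of the corresponding principal submatrices of $W$ has an eigenvalue above $\lambda$. Let $\Omega$ be a union of $M-1$ components with no such eigenvalue. Every $x$ supported on $\Omega$ satisfies $\langle x,Wx\rangle_\pi\le\lambda\|x\|_\pi^2$, that is,
$$\sum_{i,j}\pi_iw_{ij}\Big[x_ix_j-\frac\lambda2(x_i^2+x_j^2)\Big]\le0.\tag{21}$$

Let $m=2L-3$. For $i\in\Omega$ at distance $d$ from the top unit, set $x_i=\sinh(\eta\min\{d,m\})$. Consider a pair with $w_{ij}>0$. If $x_i=x_j$, the bracket in (21) equals $r_0x_i^2\ge0$. Otherwise the two values are $\sinh a$ and $\sinh b$ with $|a-b|=\eta$. The identity
$$\sinh^2a+\sinh^2b-2\cosh\eta\,\sinh a\sinh b=\sinh^2\eta$$
then shows that the bracket equals $-r_0(1+\lambda)/(2\lambda)\ge-\frac32r_0$.

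A frontline node of $\Omega$ and all its neighbors have value $\sinh(m\eta)$. Let $p$ be the total $\pi$-mass of the frontline nodes of $\Omega$. Since $\sum_{i,j}\pi_iw_{ij}=1$, inequality (21) gives $p\sinh^2(m\eta)\le3/2$. Adding $p\le1$ gives $p\cosh^2(m\eta)\le5/2$, so $p\le10e^{-2m\eta}$.

There are at least $M^L/2$ frontline nodes in $\Omega$, and $e^\eta<4$. The frontline node $v$ of least mass therefore satisfies
$$\pi_v\le20\cdot4^6\,M^{-L}e^{-4\eta L}\qquad\text{and}\qquad\pi_v\le M^{-L}\le\tfrac14.$$
Using $\mathbf 1$ and $\mathbf 1-e_v$ in (4) gives $r_\gamma\le\min\{\gamma\pi_v,\ \pi_v/(1-\pi_v)\}$, which proves the upper bound. Appendix B constructs weights that attain the lower bound. ∎

**Corollary 9.** *Fix $M$ and $\gamma>0$, and let $L\to\infty$.*

1. *Admissible weights always have $r_\gamma=O(M^{-L})$. If $r_\gamma=\Theta(M^{-L})$, then $r=O(L^{-2})$. Some admissible weights achieve both $r_\gamma=\Theta(M^{-L})$ and $r=\Theta(L^{-2})$.*
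2. *Under Assumption 1, even with $\alpha$ and $\beta$ depending on $L$, the bound $1/r=O(L^2)$ forces $r_\gamma=O(M^{-L}L^{-1}\log L)$.*

**Proof.** The definition of $\eta$ gives $r_0\le\eta^2\le4r_0$. Part 1 follows from Theorem 8, applied with $r_0=\min\{r,1/2\}$ and with $r_0=L^{-2}$.

For part 2, take the indicator of one component below the top unit. It has $\mathcal E=\beta$, and the component has $\mu$-mass $\nu(S_L-1)/M\le Z/2$. Subtracting the mean and using the variational formula for $s_2$ gives
$$r\le\frac{2M\beta}{\nu(S_L-1)}\le2\rho^{1-L}.$$
Hence $\log\rho\le C(\log L)/L$ for some constant $C>0$. By (1) and (4),
$$r_\gamma\le\gamma\pi_v\le\frac{\gamma M^{-L}}{\sum_{k=0}^{L-1}\rho^{-k}}=O\Big(M^{-L}\frac{\log L}L\Big).\qquad∎$$

## 5. Conclusion

We determined the coordination and bottom-up rates of the Zino–Ye–Anderson model at every depth. The slowest mode changes at $\alpha=\alpha_c$, and for fixed weights the coordination time stays bounded in the depth exactly when $\alpha>M\beta$. The conflict between the two rates persists for all reversible weights: the best order of the bottom-up rate requires a coordination time of order at least $L^2$. Weights that vary with the level attain both orders together, while the two-parameter model does not.

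Two questions remain open. Our upper bound on the tradeoff uses reversibility, and we do not know whether circulation of information inside units can beat it. We have also not treated nodes with internal dynamics.

## References

Aldous, D.J. and Brown, M. (1992). Inequalities for rare events in time-reversible Markov chains I. In *Stochastic Inequalities*, IMS Lecture Notes 22, 1–16.

Alon, N. and Milman, V.D. (1985). $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B*, 38, 73–88.

Boyd, S., Diaconis, P., Parrilo, P., and Xiao, L. (2009). Fastest mixing Markov chain on graphs with symmetries. *SIAM J. Optim.*, 20, 792–819.

Fiedler, M. (1975). A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Math. J.*, 25, 619–633.

Kalloniatis, A.C., McLennan-Smith, T.A., and Roberts, D.O. (2020). Modelling distributed decision-making in command and control using stochastic network synchronisation. *European J. Oper. Res.*, 284, 588–603.

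Lyons, R. (1990). Random walks and percolation on trees. *Ann. Probab.*, 18, 931–958.

Mihm, J., Loch, C.H., Wilkinson, D., and Huberman, B.A. (2010). Hierarchical structure and search in complex organizations. *Management Sci.*, 56, 831–848.

Nestoridi, E. and Nguyen, O. (2021). The full spectrum of random walks on complete finite $d$-ary trees. *Electron. J. Probab.*, 26, no. 43.

Olesker-Taylor, S. and Zanetti, L. (2021). Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

Parlett, B.N. (1998). *The Symmetric Eigenvalue Problem*. SIAM.

Rojo, O., Robbiano, M., Cardoso, D.M., and Martins, E.A. (2011). Spectra of weighted rooted graphs having prescribed subgraphs at some levels. *Electron. J. Linear Algebra*, 22, 653–671.

Zino, L., Ye, M., and Anderson, B.D.O. (2026). Assessing performance tradeoffs in hierarchical organizations using a diffusive coupling model. arXiv:2603.18701.

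## Appendix A. Proofs of Propositions 2 and 6

*Invariant subspaces.* On vectors that are constant on each level, $W$ acts as $V$. Now fix a unit in layer $L-k+1$ and a nonzero $\xi\in\mathbb R^M$ with zero sum. The *branch* of a member consists of that member and all its direct and indirect subordinates. Given $f\in\mathbb R^{2k-1}$, assign the value $\xi_hf_j$ to the $j$th level of the branch of member $h$, and zero to all other nodes.

The contributions of the members to their leader cancel, and the other members of the unit contribute $-\xi_hf_1$ to member $h$. These vectors therefore form an invariant subspace on which $W$ acts as $T_k$.

For each unit, let $\xi$ range over an orthogonal basis of the zero-sum vectors. The resulting subspaces are orthogonal to one another and to the level-constant vectors. Indeed, $\pi_i$ is constant on levels, and each vector just constructed sums to zero on each level. For two different units, either the supports are disjoint or the vector of the higher unit is level-constant on the branches of the lower unit.

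The number of these subspaces that have a coordinate at level $j$, including the level-constant one, is
$$1+\sum_{\ell=1}^{\lceil j/2\rceil}(M-1)M^{\ell-1}=M^{\lceil j/2\rceil}.$$
So the dimensions add up to the number of nodes, and the decomposition is complete.

*Characteristic polynomials.* Multiply the leader rows of $\lambda I-V$ by $M+\alpha$ and the member rows by $M+\beta$. The resulting tridiagonal matrix has

- diagonal $(A-\alpha,B,A,B,\dots,A,B-\beta)$,
- superdiagonal $(-M,-\beta,-M,\dots,-M)$,
- subdiagonal $(-1,-\alpha,-1,\dots,-1)$.

The same scaling of $\lambda I-T_k$ gives the trailing block of order $2k-1$, with $M$ added to its first entry.

Replace the entry $A-\alpha$ by $A$, and let $D_k$ and $E_k$ be the trailing principal minors of orders $2k-1$ and $2k$. With $(D_0,E_0)=(1/\alpha,1)$, expansion along the first row gives
$$D_k=BE_{k-1}-\alpha\beta D_{k-1},\qquad E_k=AD_k-ME_{k-1}.\tag{22}$$
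The determinants we need are $G_L$ and $F_k$, where
$$G_k=E_k-\alpha D_k,\qquad F_k=D_k+ME_{k-1}=(A+1)D_k-E_k.$$
We use the last expression to define $F_0$ as well.

The map $(D_{k-1},E_{k-1})\mapsto(D_k,E_k)$ has trace $P$ and determinant $\sigma^2$. By the Cayley–Hamilton theorem, every fixed linear combination $X_k$ of $D_k$ and $E_k$ obeys $X_{k+1}=PX_k-\sigma^2X_{k-1}$. The polynomials $Q_k$ obey the same recurrence, so
$$X_k=X_1Q_{k-1}-\sigma^2X_0Q_{k-2}\qquad(k\ge1).\tag{23}$$
The initial values are $F_0=g_\alpha/\alpha$, $F_1=g_\beta$, $G_0=0$ and
$$G_1=(A-\alpha)(B-\beta)-M=(M+\alpha)(M+\beta)(\lambda-1)(\lambda-\lambda_F).$$
Substituting them in (23) gives (6) and (7), which proves Proposition 2.

*Resolvent.* Let $\chi_0=e_v$. For $1\le k\le L$, take the unit of layer $L-k+1$ that has $v$ in one of its branches, and let $\chi_k$ be the indicator of the $M^k$ frontline nodes in its branches. Then
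$$e_v=M^{-L}\chi_L+\sum_{k=1}^L\big(M^{1-k}\chi_{k-1}-M^{-k}\chi_k\big).$$
The first term is a multiple of the last coordinate vector for $V$, and its value at $v$ is $M^{-L}$. The $k$th summand is the last coordinate vector of a copy of $T_k$, and its value at $v$ is $(M-1)M^{-k}$. Thus $\Gamma$ is the combination, with these coefficients, of the last diagonal entries of $(\lambda I-V)^{-1}$ and $(\lambda I-T_k)^{-1}$.

By Cramer's rule, these entries are $(M+\beta)\hat G_L/G_L$ and $(M+\beta)\hat F_k/F_k$, where a hat denotes deletion of the last row and column. The hatted minors satisfy (22) with initial pair $(-1/(\alpha\beta),0)$. Hence
$$\hat G_0=\frac1\beta,\qquad \hat G_1=A-\alpha,\qquad \hat F_0=-\frac{A+1}{\alpha\beta},\qquad \hat F_1=1,$$
and (23) gives Proposition 6. ∎

## Appendix B. Proof of the lower bound in Theorem 8

*Construction.* Let $n=2L-1$, $\lambda=1-r_0$ and $t=\tanh\eta$, so that $r_0\le1-\lambda^2=t^2$. Put $D=e^{-2\eta n}/(40t)$ if $r_0\le1/100$, and $D=0$ otherwise. For $1\le j\le n$, define
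$$c_j=c_j'+c_j'',\qquad c_j'=e^{-2\eta j},\qquad c_j''=D(3/4)^{n-j}.$$
Give each edge between levels $j-1$ and $j$ the conductance $c_j/M^{\lceil j/2\rceil}$, and set all other conductances to zero. The support is a spanning tree, so $W$ is admissible. The part $c'$ provides the coordination rate, and $c''$ adds mass near the frontline.

*Coordination rate.* Delete the row and column of the top leader from $W$. By interlacing, it suffices to show that the largest eigenvalue of the remaining matrix is at most $\lambda$. This eigenvalue has a nonnegative eigenvector, which can be made level-constant by averaging over the automorphisms of the rooted tree. It is therefore enough to prove $J(c)\ge0$ for all $f_1,\dots,f_n$, where $f_0=0$ and
$$J(c)=\sum_{j=1}^nc_j\big[\lambda(f_j^2+f_{j-1}^2)-2f_jf_{j-1}\big].$$

For $c'$, use $2f_jf_{j-1}\le e^{-\eta}f_j^2+e^\eta f_{j-1}^2$, together with $\lambda-e^{-\eta}=te^{-\eta}$ and $e^\eta-\lambda=te^\eta$. The resulting sum telescopes:
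$$J(c')\ge t\sum_{j=1}^n\big(e^{-\eta(2j+1)}f_j^2-e^{-\eta(2j-1)}f_{j-1}^2\big)=te^{-\eta}e^{-2\eta n}f_n^2.\tag{24}$$
This settles the case $D=0$.

Suppose now that $r_0\le1/100$. Let $X=\sum_jc_j''f_j^2$ and $Y=\sum_jc_j''(f_j-f_{j-1})^2$. Since $f_{j-1}^2\le\frac76f_j^2+7(f_j-f_{j-1})^2$,
$$\tfrac43(X-Df_n^2)=\sum_jc_j''f_{j-1}^2\le\tfrac76X+7Y.$$
Thus $X\le8Df_n^2+42Y$, and
$$J(c'')=Y-r_0\sum_jc_j''(f_j^2+f_{j-1}^2)\ge Y-\tfrac73r_0X\ge(1-98r_0)Y-19r_0Df_n^2.$$
The right-hand side is at least $-\frac12te^{-2\eta n}f_n^2$. In this case $e^{-\eta}\ge1/2$, so adding (24) gives $J(c)\ge0$. Hence $r\ge r_0$.

*Bottom-up rate.* If $D=0$, then $t>1/10$. So in both cases
$$c_j\ge\frac{e^{-2\eta n}}{40t}\Big(\frac34\Big)^{n-j},\qquad Z=2\sum_jc_j\le\frac1\eta+8D\le\frac2t.$$
Since $M^{\lceil j/2\rceil}\le M^L2^{-(n-j)/2}$, the resistance from the top leader to any node is at most
$$R=\sum_{j=1}^n\frac{M^{\lceil j/2\rceil}}{c_j}\le40tM^Le^{2\eta n}\sum_{i\ge0}\Big(\frac4{3\sqrt2}\Big)^i\le720\,tM^Le^{4\eta L}.$$
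For a frontline node $v$, we also have $1/\mu_v=M^L/c_n\le R$. The Cauchy–Schwarz inequality along the tree path from $v$ to any node $i$ gives
$$x_i^2\le\Big(2R+\frac R\gamma\Big)\big(\mathcal E(x)+\gamma\mu_vx_v^2\big).$$
Multiplying by $\mu_i$, summing over $i$ and using (4), we obtain
$$\frac1{r_\gamma}\le ZR\Big(2+\frac1\gamma\Big)\le\frac{4320\,M^Le^{4\eta L}}{\min\{\gamma,1\}}.$$
This proves the lower bound with $C_1=1/4320$. ∎
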